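\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vigap}{\mathrm{Gap}_{\mathrm{VI}}}
\newcommand{\spgap}{\mathrm{Gap}_{\mathrm{SP}}}
\newcommand{\res}{\mathrm{Res}}
\newcommand{\light}{\mathrm{light}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\rate}{\mathsf{R}}
\newcommand{\priv}{\mathsf{P}}

\title{Private Variational Inequalities and Saddle Points in $\ell_1$ Geometry:\\
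Tight Bounds for Every Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the rates of Bassily, Guzm\'an and Menart for
$(\epsilon,\delta)$-differentially private stochastic variational inequalities (SVIs) and
stochastic saddle point problems (SSPs) can be improved on the $\ell_1$ ball. For an $L$-bounded,
$\beta$-Lipschitz monotone operator, their cost of privacy is
$\tilde O\big(\frac{L\sqrt d}{n\epsilon}\big)$, with $n$ samples in dimension $d$. For SVIs they
show that this is near optimal in $\ell_p$ only when $p-1=\Omega(1)$. We prove that for $p=1$ and
$\beta\ge L$ the minimax strong gap is
\[
\tilde\Theta\Big(\frac{L}{\sqrt n}+\min\Big\{L,\ \frac{L\sqrt d}{n\epsilon},\
\frac{\beta^{1/4}L^{3/4}}{\sqrt{n\epsilon}}\Big\}\Big).
\]
The lower bound is polynomially larger than those known from convex minimization and bilinear
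games. It is obtained by saturating a random quadratic game. The upper bound rests on a new
estimate for the Rademacher complexity of the range of a monotone operator. More generally, for
operators defined on a constant multiple of the ball, we find the minimax rate up to logarithmic
factors for every modulus of continuity. For H\"older operators the rate improves with the
exponent up to $1/2$, and further regularity does not help.
\end{abstract}

\section{Introduction}
Stochastic variational inequalities (SVIs) describe equilibrium problems that are known only
through data. Given $n$ independent samples from an unknown distribution $\cD$, the task is to
approximate a point $z^*$ in a convex set $\cZ\subset\R^d$ such that
\begin{equation}\label{eq:svi}
\ip{G_\cD(z^*)}{z^*-z}\le 0\quad\forall z\in\cZ,\qquad
\text{where } G_\cD(z)=\E_{x\sim\cD}[g(z;x)]
\end{equation}
and each $g(\cdot;x)$ is monotone. The main special case is the stochastic saddle point problem
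(SSP) $\min_w\max_\theta\E[f(w,\theta;x)]$ for a convex-concave loss $f$. When the variables are
mixed strategies, group weights or synthetic distributions, the natural norm is $\ell_1$. The
samples are often individual records, which calls for differential privacy (DP).

Bassily, Guzm\'an and Menart \cite{BGM24} gave private algorithms for both problems in all
$\ell_p$ setups with $p\in[1,2]$, at the rate
$\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$. Their SVI result concerns operators
that are $L$-bounded and $\beta$-Lipschitz. The privacy term of their lower bound carries a factor
$p-1$ and vanishes on the $\ell_1$ ball. There is a reason for this: on that domain, smoothness can
remove the polynomial dependence on $d$ \cite{TTZ14,AFKT21,GGP24}. Without smoothness the
dependence is necessary \cite{AFKT21}. We ask how regular the operator must be for the rate of
\cite{BGM24} to be improvable, and what the best rate is in that case.

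\subsection{Contributions}
Our first result is a lower bound on the unit $\ell_1$ ball (Theorem~\ref{thm:lower}). For
$L$-bounded and $\beta$-Lipschitz operators with $\beta\ge L$, every private algorithm has strong
gap
\[
\tilde\Omega\Big(\min\Big\{L,\ \frac{L\sqrt d}{n\epsilon},\
\frac{\beta^{1/4}L^{3/4}}{\sqrt{n\epsilon}}\Big\}\Big).
\]
The hard instances are saddle operators, so the bound holds for SSPs too. The two existing sources
of lower bounds do not reach it. An affine operator that is $L$-bounded on the ball is
$L$-Lipschitz, so bilinear games cannot exploit $\beta\gg L$. For smooth minimization the cost of
privacy is $\tilde O(Lx^{2/3})$, where $x=\sqrt{\beta/L}/(n\epsilon)$ \cite{TTZ14,AFKT21}, whereas
our last term is $Lx^{1/2}$.

Next, we give an algorithm that matches the lower bound up to logarithmic factors for all $\beta$,
$L$ and $d$ (Theorem~\ref{thm:upper}). It needs no further assumption on the operator, and its
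statistical error $\tilde O(L/\sqrt n)$ does not depend on $\beta$. Thus, for
$n\epsilon\le d\le(n\epsilon)^2$, the rate of \cite{BGM24} is near optimal on the $\ell_1$ ball
exactly when $\beta=\tilde\Omega\big(L(d/(n\epsilon))^2\big)$. As an illustration, take
$L=\epsilon=1$, $\beta=\sqrt n$ and $d=n^2$. The earlier upper bounds are then trivial, the earlier
lower bounds are of order $n^{-1/2}$, and the true rate is $\tilde\Theta(n^{-3/8})$.

Finally, both bounds extend to an arbitrary concave modulus of continuity $\omega$. The rate
depends on $\omega$ only through
\begin{equation}\label{eq:psi}
\psi(k)=\frac1{\sqrt k}\,\max_{1/k\le r\le1}\frac{\omega(r)}{\sqrt r},\qquad k\ge1,
\end{equation}
that is, through the H\"older-$\frac12$ constant at scales above $1/k$. This explains the fourth
root: a bounded Lipschitz operator has H\"older-$\frac12$ constant of order $\sqrt{\beta L}$. It
also shows that H\"older-$\frac12$ operators are no harder than bilinear games. Outside the
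Lipschitz case, our upper bound assumes that the operator is defined on the ball of radius $3$. The
hard instances satisfy this assumption. Our results concern accuracy only; we do not analyze
gradient complexity or optimize logarithmic factors.

\subsection{Related Work}
Private SVIs were introduced in \cite{BG21}. Near optimal strong gaps were obtained for Euclidean
SSPs in \cite{BGM23} and for $\ell_p$ setups in \cite{BGM24}. These works inherit their lower
bounds from minimization, in the non-Euclidean case from \cite{AFKT21,BGN21}.

The closest work is that of Gonz\'alez, Guzm\'an and Paquette \cite{GGP24} on smooth SSPs over
polytopes. They obtain a privacy term $\tilde O((L+\beta)(n\epsilon)^{-1/3})$, and improve the
exponent to $1/2$ for quadratic or second-order smooth losses. As stated, these bounds grow
linearly in $\beta$. They also derive a lower bound of order $(n\epsilon)^{-1/2}$ from synthetic
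data generation. Up to logarithms, this is the case $\beta\asymp L$ of our lower bound. We are not
aware of an earlier tight bound for $\beta\gg L$ or for H\"older operators.

We use several known tools. Sampling vertices is Maurey's method \cite{Pis81}, applied to games in
\cite{LY94} and to private games in \cite{HRU13,GGP24}. Our lower bound ends with a standard
fingerprinting argument \cite{BUV14,DSSUV15}, and it uses a block decomposition from compressed
sensing \cite{CRT06}. Solving increasingly local problems on fresh data is the idea behind
\cite{FKT20,AFKT21} and the recursive regularization of \cite{BGM23,BGM24}. Random linear terms
appear in objective perturbation \cite{CMS11}, but ours are public and serve only to create
sparsity.

\section{Preliminaries}
Let $\ball$ be the unit $\ell_1$ ball of $\R^d$, $d\ge2$, and let $\Delta$ be the probability
simplex of $\R^N$. On these sets the norm is $\ell_1$ and the dual norm is $\ell_\infty$. Square
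roots, logarithms, minima and inequalities of vectors are taken coordinatewise, and $\sign(0)=1$.
The letters $c$ and $C$ denote positive universal constants. The notation
$\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(nd/\delta)$.

\paragraph{Stochastic Monotone Operators.}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,2L]$ with
$\omega(0)=0$. By concavity, $\omega(r)/r$ is nonincreasing. We call $g$ an
\emph{$(L,\omega)$-operator} on a convex set $\cU$ if for all $x$ and all $z,z'\in\cU$,
\[
\ip{g(z;x)-g(z';x)}{z-z'}\ge0,\qquad \|g(z;x)\|_*\le L,\qquad
\|g(z;x)-g(z';x)\|_*\le\omega(\|z-z'\|).
\]
These properties pass to $G_\cD$ and to $G_S=\frac1{|S|}\sum_{x\in S}g(\cdot;x)$. The class studied
in \cite{BGM24} corresponds to $\omega(r)=\min\{\beta r,2L\}$. Algorithms know $g$, $L$ and
$\omega$.

\paragraph{Accuracy Measures.}
The strong VI-gap and the residual of $z\in\cZ$ are
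\[
\vigap(z)=\max_{u\in\cZ}\ip{G_\cD(u)}{z-u},\qquad \res(z)=\max_{u\in\cZ}\ip{G_\cD(z)}{z-u}.
\]
In an SSP, $\cZ=\mathcal W\times\Theta$ and $g=[\nabla_wf,-\nabla_\theta f]$ is the saddle operator
of $f$. With $F_\cD=\E f(\cdot,\cdot;x)$, the strong SP-gap is
$\spgap(w,\theta)=\max_{\theta'}F_\cD(w,\theta')-\min_{w'}F_\cD(w',\theta)$. Monotonicity gives
$\vigap\le\res$. For SSPs, convexity-concavity gives $\vigap\le\spgap\le\res$. Both gaps are
$2L$-Lipschitz. The gap of an algorithm is the expected gap of its output on $S\sim\cD^n$.

\paragraph{Differential Privacy \cite{DMNS06}.}
We say that $\cA$ is $(\epsilon,\delta)$-DP when
$\Pr[\cA(S)\in E]\le e^\epsilon\Pr[\cA(S')\in E]+\delta$ for every event $E$ and every $S,S'$ that
differ in one record. Throughout, $\frac1n\le\epsilon\le1$ and $0<\delta\le\frac1{12n}$.

\paragraph{The Rate.}
With $\psi$ as in Eqn.~\eqref{eq:psi} and $k$ ranging over real numbers, define
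\begin{equation}\label{eq:rate}
\priv_d=\max_{1\le k\le d}\min\Big\{\frac{L\sqrt k}{n\epsilon},\ \psi(k)\Big\},\qquad
\rate_d=\frac L{\sqrt n}+\frac L{n\epsilon}+\priv_d .
\end{equation}
The maximizing $k$ plays the role of an effective dimension.

\section{A New Lower Bound for Private SVIs and SSPs}\label{sec:lower}

\paragraph{Construction Overview.}
We want the solution to determine a $k$-dimensional mean, with $k$ as large as possible. A dense
skew matrix with large entries achieves this, but it violates the bound on the operator at sparse
points. We therefore saturate it. Clipping coordinates would destroy monotonicity, so we saturate
implicitly, as in the Lipschitz envelope of a convex function.

Let $k\ge2$ be even and let $M\in\{1,\dots,k\}$. Lemma~\ref{lem:flat} in
Appendix~\ref{app:supp} provides an orthogonal matrix $U$ of order $k/2$ all of whose small
submatrices have small norm. Set
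\[
Q=\begin{pmatrix}0&U\\-U^\top&0\end{pmatrix},\qquad
\gamma=\frac1{208}\sqrt{\frac{Mk}{\log k}},\qquad
J=M\,\mathbb I+\gamma Q,\qquad \chi=\sqrt{M^2+\gamma^2}.
\]
Then $J/\chi$ is orthogonal, and $J^{-1}=(M\,\mathbb I-\gamma Q)/\chi^2$ is strongly monotone. Let
$\mathsf N(v)$ be the normal cone of $[-1,1]^k$ at $v$. For each $z\in\R^k$, strong monotonicity
gives a unique $v\in[-1,1]^k$, continuous in $z$, with
\begin{equation}\label{eq:gamma}
z-J^{-1}v\in\mathsf N(v).
\end{equation}
We denote this point by $\Gamma(z)$.

\begin{lemma}\label{lem:gamma}
The map $\Gamma$ is the saddle operator of a convex-concave function on $\R^{k/2}\times\R^{k/2}$.
It satisfies $\|\Gamma(z)\|_\infty\le1$, and $\Gamma(z)=Jz$ whenever $\|Jz\|_\infty\le1$. If
$\|z\|_1,\|z'\|_1\le3$, then $\|\Gamma(z)-\Gamma(z')\|_\infty\le3M\|z-z'\|_1$.
\end{lemma}

\paragraph{Guarantees of the Construction.}
The hard operators have the form $g(z;x)=A\,\Gamma(z)-\frac L2x$ for a scalar $A$. They yield the
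following result, which is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\omega$ be a modulus, and let $\cZ$ be convex and compact with
$\frac12\ball\subseteq\cZ\subseteq\ball$. There is an $(L,\omega)$-operator $g$ on $3\ball$ such
that, for every $(\epsilon,\delta)$-DP algorithm $\cA$, some distribution $\cD$ satisfies
\[
\vigap(\cA)\ \ge\ c\Big(\frac L{\sqrt n}+\frac L{n\epsilon}+\frac{\priv_d}{\sqrt{\log d}}\Big).
\]
For even $d$, $g$ is the saddle operator of a convex-concave loss on $\R^{d/2}\times\R^{d/2}$.
\end{theorem}

\paragraph{Key Proof Ideas.}
The difficult part of Lemma~\ref{lem:gamma} is the Lipschitz bound. The skew part of $J$ has
entries of size roughly $\sqrt M$. When $s$ coordinates saturate, the Jacobian of $\Gamma$ is a
Schur complement of $J$, with entries of size up to $M+s(\sqrt M)^2/M$. We show that only $O(M)$
coordinates can saturate at any point of the ball.

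Near the origin $\Gamma$ is linear. The image of $\frac12\ball$ under $A\Gamma$ therefore contains a
$k$-dimensional cube of side roughly $A\sqrt{M/k}$. A point whose gap is much smaller than this side
reveals where the mean of the data lies in the cube, which costs $L\sqrt k/(n\epsilon)$ under
privacy. Taking $A\approx\omega(1/M)$ and optimizing over $M$ produces $\psi(k)$.

\section{A Matching Private Algorithm}\label{sec:upper}

\paragraph{Setup.}
Let $\cZ$ be the convex hull of $N\ge2$ points in the unit ball of any norm, and let $g$ be an
$(L,\omega)$-operator on $\cZ$.

\begin{assumption}\label{asm}
Either \textup{(A)} $\omega(r)=\min\{\beta r,2L\}$ for some $\beta\ge0$, or \textup{(B)} $g$ is an
$(L,\omega)$-operator on $\cZ+\cZ-\cZ$.
\end{assumption}

Let $P$ be the matrix whose columns are the $N$ points. Then $u\mapsto P^\top g(Pu;x)$ is an
$(L,\omega)$-operator on $\Delta$ and inherits Assumption~\ref{asm}. The map $u\mapsto Pu$ preserves
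residuals and does not increase distances. It thus suffices to treat $\cZ=\Delta$.

Fix $\lambda>0$. For a continuous monotone $G$ on $\Delta$ and a \emph{tilt} $\xi\in\R^N$, let
$z(G,\xi)$ be the point $z\in\Delta$ with
\begin{equation}\label{eq:tilt}
z_j\ \propto\ \exp\big(\xi_j-G_j(z)/\lambda\big),\qquad j\in[N].
\end{equation}
It exists by Brouwer's theorem and is unique by Lemma~\ref{lem:stab} in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Tilt and Commit}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, integers $\Lambda,I,B,m$ with $IBm\le n$, parameters
$\lambda,s,\varsigma,\tau,\eta>0$
\STATE $p=0\in\R^N$ and $t=0$
\FOR{at most $I$ trials, while $t<\Lambda$}
\STATE Draw $\xi\sim\mathcal N(0,s^2\mathbb I)$ and take $B$ unused batches $S_1,\dots,S_B$ of size $m$
\STATE $z^i=z(G^i,\xi)$ for $i\in[B]$, where $G^i(u)=G_{S_i}(p+2^{-t}u)$
\STATE Release $q^i=\sqrt{z^i}+\mathcal N(0,\varsigma^2\mathbb I)$ for $i\in[B]$
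\STATE $a_j=\min_{i}\,(q^i_j-\tau)_+^2$ for $j\in[N]$
\STATE If $\|a\|_1\ge1-\eta$, set $p\leftarrow p+2^{-t-1}a/\|a\|_1$ and $t\leftarrow t+1$
\ENDFOR
\STATE \textbf{Output:} $p+2^{-t}e_1$
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Overview.}
Algorithm~\ref{alg} maintains a simplex $p+2^{-t}\Delta\subseteq\Delta$. In each trial it solves
tilted empirical problems on this simplex and privately computes a lower bound $a$ on all of their
solutions. If $a$ accounts for almost all of the mass, the algorithm commits half of its remaining
mass in proportion to $a$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold and let $\Lambda=\lceil\log_2(nN)\rceil$. There is an
$(\epsilon,\delta)$-DP algorithm whose output lies, with probability at least $1-2/n$, within
distance $2^{1-\Lambda}$ of a point $y\in\cZ$ with
\[
\res(y)\le C\Lambda^{10}\sqrt{\log(1/\delta)}\;\rate_N .
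\]
Consequently its strong VI-gap, and for an SSP its strong SP-gap, is
$O\big(\Lambda^{10}\sqrt{\log(1/\delta)}\,\rate_N\big)$.
\end{theorem}

\paragraph{Key Proof Ideas.}
Privacy holds because $\sqrt{z^i}$ has small $\ell_2$ sensitivity. The noise hides small
coordinates, so we must show that these carry little mass. For $K\ge2$ and $z\in\Delta$, let
\[
\cJ=\{j:z_j\le1/K\},\qquad \light_K(z)=\sum_{j\in\cJ}z_j,\qquad
h_\sigma=\sum_{j\in\cJ}\sigma_jz_j(e_j-z),
\]
where $\sigma$ is uniform on $\{\pm1\}^N$. The direction $h_\sigma$ randomly reweights the small
coordinates. Our main estimate says that the values of a monotone operator cannot correlate much
with it.

\begin{lemma}\label{lem:rad}
Let $G$ be an $(L,\omega)$-operator on $\Delta$ satisfying Assumption~\ref{asm}. For all
$z\in\Delta$ and $K\ge2$,
\[
\E_\sigma\max_{u\in\frac14z+\frac34\Delta}\ip{G(u)}{h_\sigma}\ \le\
\mathsf r_K:=C\log^2(2K)\sqrt{\log N}\;\psi(K).
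\]
\end{lemma}

The proof uses monotonicity to approximate each $G(u)$ by a convex combination of values of $G$ at
averages of $2^i$ vertices. It then approximates these values using $2^{i-1}$ vertices, and so on.
Each level contributes about $\psi(K)$.

By Lemma~\ref{lem:rad}, mass on small coordinates can be rearranged almost for free. It can
therefore profit at first order from a fresh random tilt. A point that already responds to a much
larger Gaussian tilt can profit only at second order. This gives the following.

\begin{lemma}\label{lem:sparse}
Let $G$ be as in Lemma~\ref{lem:rad}, let $\lambda\ge\mathsf r_K$, and let
$\xi\sim\mathcal N(0,s^2\mathbb I)$. Then $\E\,\light_K(z(G,\xi))\le53(\log N)^{3/4}/\sqrt s$.
\end{lemma}

It remains to handle generalization. We never bound the strong gap of an empirical solution. The
\emph{mean} of $z^i$ has small population VI-gap by linearity, and the minimum over batches is
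nearly dominated by this mean. This is enough to make every commitment safe. Full proofs are in
Appendix~\ref{app:upper}.

\section{Optimal Rates in the $\ell_1$ Setup}\label{sec:rates}

\paragraph{Main Result for $\ell_1$ SVIs and SSPs.}
For SVIs we take $\cZ=\ball$. For SSPs we take $d$ even and let $\mathcal W=\Theta$ be the $\ell_1$
ball of radius $1/2$ in $\R^{d/2}$.

\begin{corollary}\label{cor:main}
Under $(\epsilon,\delta)$-DP, the minimax strong VI-gap and strong SP-gap over
$(L,\omega)$-operators on $3\ball$ are both $\tilde\Theta(\rate_d)$. For
$\omega(r)=\min\{\beta r,2L\}$, the same holds over operators defined only on $\cZ$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and $\vigap\le\spgap$. Recall that $\psi$ is
nonincreasing (Fact~\ref{fact:psi}). For SVIs, apply Theorem~\ref{thm:upper} with $N=2d$ and use
$\priv_{2d}\le\sqrt2\,\priv_d$. For SSPs we have $N=d^2$. If $\psi(d)\le L\sqrt d/(n\epsilon)$, then
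$\priv_N=\priv_d$ and Theorem~\ref{thm:upper} suffices. Otherwise $\priv_d=L\sqrt d/(n\epsilon)$.
In that case we use the result of \cite[Section~4]{BGM24}: $L$-Lipschitz $\ell_1/\ell_1$ SSPs of
unit diameter admit a private algorithm with strong SP-gap
$\tilde O(L/\sqrt n+L\sqrt d/(n\epsilon))$.
\end{proof}

\paragraph{Lipschitz and H\"older Operators.}
For Lipschitz operators, $\psi$ is computed in Fact~\ref{fact:psi}. For
$\omega(r)=L\min\{r^\nu,2\}$ we have $\psi(k)=Lk^{-\min\{\nu,1/2\}}$. Balancing the two terms in
$\priv_d$ gives explicit rates.

\begin{corollary}
For $L$-bounded, $\beta$-Lipschitz monotone operators on $\cZ$, both minimax gaps are
\[
\tilde\Theta\Big(\frac L{\sqrt n}+\frac L{n\epsilon}+\min\Big\{L,\ \frac{L\sqrt d}{n\epsilon},\
\frac{\beta^{1/2}L^{1/2}}{\sqrt{n\epsilon}},\ \frac{\beta^{1/4}L^{3/4}}{\sqrt{n\epsilon}}\Big\}\Big).
\]
For $L$-bounded monotone operators on $3\ball$ that are $\nu$-H\"older with constant $L$, where
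$\nu\in(0,1]$, they are
\[
\tilde\Theta\Big(\frac L{\sqrt n}+L\min\Big\{\frac{\sqrt d}{n\epsilon},\
(n\epsilon)^{-\min\{\frac{2\nu}{1+2\nu},\,\frac12\}}\Big\}\Big).
\]
\end{corollary}

We do not know whether the second rate persists for H\"older operators defined only on $\cZ$.

\appendix

\section{Supplementary Lemmas}\label{app:supp}

\begin{fact}\label{fact:psi}
The function $\psi$ is continuous and nonincreasing, and
$\psi(k)\ge\max\{\omega(1/k),\omega(1)/\sqrt k\}$. If $\omega(r)=\min\{\beta r,2L\}$, then
\[
\psi(k)=\sqrt{\omega(1)\,\omega(1/k)}=\min\big\{\beta/\sqrt k,\ \sqrt{2\beta L/k},\ 2L\big\}.
\]
\end{fact}
\begin{proof}
Continuity is clear, and the lower bound comes from $r=1/k$ and $r=1$. Let $k<k'$. For
$r\in[1/k,1]$ we have $\omega(r)/\sqrt{rk'}\le\psi(k)$. For $r\in[1/k',1/k]$ we have
$\omega(r)/\sqrt{rk'}\le\omega(1/k)\le\psi(k)$. Hence $\psi(k')\le\psi(k)$. In the Lipschitz case,
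the maximum in Eqn.~\eqref{eq:psi} is attained at the point of $[1/k,1]$ nearest to $2L/\beta$. The
cases $\beta\le2L$, $2L\le\beta\le2Lk$ and $\beta\ge2Lk$ give the three stated values.
\end{proof}

\begin{lemma}\label{lem:flat}
For every even $k\ge2$ there is an orthogonal $U$ of order $k/2$ such that
$Q=\big(\begin{smallmatrix}0&U\\-U^\top&0\end{smallmatrix}\big)$ satisfies
$|x^\top Qy|\le13\sqrt{s\log(k)/k}\,\|x\|_2\|y\|_2$ for all integers $s\ge1$ and all $x,y$ with at
most $s$ nonzero entries each.
\end{lemma}
\begin{proof}
Let $m=k/2$ and let $U$ be Haar distributed. For fixed unit vectors, concentration on the sphere
gives $\Pr[|x^\top Uy|\ge t]\le2e^{-mt^2/2}$. For $s\le m$ there are at most $m^s$ supports of size
$s$. The unit sphere on each has a $\frac14$-net of size at most $9^s$, and the norm of an
$s\times s$ submatrix is at most twice the maximum of its bilinear form over two such nets. Take
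$t=\frac92\sqrt{s\log(k)/m}$. Since $(9m)^2\le k^7$, the probability that some $s\times s$
submatrix, for some $s$, has norm above $9\sqrt{s\log(k)/m}$ is at most
$\sum_{s\ge1}2k^{7s}k^{-10s}<1$. Fix $U$ outside this event. The claim follows from
$x^\top Qy=x_1^\top Uy_2-y_1^\top Ux_2$, the Cauchy--Schwarz inequality, and $9\sqrt2\le13$.
\end{proof}

The next lemma is a form of the fingerprinting argument of \cite{DSSUV15}. For $\mu\in[-1,1]^k$ and
$\rho\in[0,1]$, let $\cD_\mu$ be the law of $by$. Here $b\sim\mathrm{Bernoulli}(\rho)$ and,
independently, $y\in\{\pm1\}^k$ has independent coordinates and mean $\mu$.

\begin{lemma}\label{lem:fp}
Let $\mu$ be uniform on $[-1,1]^k$ and $S\sim\cD_\mu^n$. If $v=v(S)$ is $(\epsilon,\delta)$-DP and
$\|v\|_2\le1$, then $\E\ip v\mu\le\rho n(\epsilon+2\delta\sqrt k)$.
\end{lemma}
\begin{proof}
Write the records as $b_iy_i$ and condition on $b_1,\dots,b_n$. The function
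$\phi_j(\mu)=\E[v_j\mid\mu]$ is a polynomial, and differentiating the likelihood gives
\[
(1-\mu_j^2)\,\partial_j\phi_j(\mu)=\E\Big[v_j\sum_ib_i(y_{ij}-\mu_j)\ \Big|\ \mu\Big].
\]
Integrating by parts in $\mu_j$ and summing over $j$ gives
$2\E\ip v\mu=\sum_ib_i\,\E\ip v{y_i-\mu}$.

Fix $i$ and let $X=\ip v{y_i-\mu}$. Let $X'=\ip{v'}{y_i-\mu}$, where $v'$ is computed with the $i$th
record replaced by $0$. Then $|X|,|X'|\le2\sqrt k$. Given $\mu$, the vectors $v'$ and $y_i$ are
independent, so $\E X'=0$ and $\E X'^2\le1$. Hence $\E X'_+=\E X'_-\le\frac12$. Integrating the
privacy inequality over the tails gives
\[
\E X_+\le e^\epsilon\,\E X'_++2\delta\sqrt k,\qquad
\E X_-\ge e^{-\epsilon}\,\E X'_--2\delta\sqrt k .
\]
Thus $\E X\le2\epsilon+4\delta\sqrt k$. Sum over $i$ and average over the $b_i$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $\cZ\supseteq\frac12\ball$ and $g(z;x)=Lxe_1$ for $x\in\{\pm1\}$. Every $(\epsilon,\delta)$-DP
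algorithm has VI-gap at least $\frac L4\max\{\frac1{4\sqrt n},\frac1{8n\epsilon}\}$ on some
distribution.
\end{lemma}
\begin{proof}
Consider the two distributions with means $\pm\rho$. At any point, their gaps are nonnegative and
sum to at least $L\rho$. If the two output laws are within total variation $\frac12$, then one of
the expected gaps is at least $L\rho/4$. For $\rho=\frac1{4\sqrt n}$ this holds by Pinsker's
inequality, since the KL divergence per record is at most $3\rho^2$. For $\rho=\frac1{8n\epsilon}$,
couple the datasets so that they differ in $\rho n$ records in expectation. Changing one record
moves the output law by at most $2\epsilon+\delta$ in total variation, and
$\rho n(2\epsilon+\delta)\le\frac12$.
\end{proof}

\section{Missing Results from Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:gamma}}
Boundedness is part of the definition. If $\|Jz\|_\infty\le1$, then $v=Jz$ solves
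Eqn.~\eqref{eq:gamma}.

\textit{Saddle Structure:} Define
\[
\phi(w,\theta)=\max_{\|v_1\|_\infty\le1}\ \min_{\|v_2\|_\infty\le1}
\Big\{\ip{v_1}w-\ip{v_2}\theta
-\frac{M\|v_1\|_2^2-M\|v_2\|_2^2-2\gamma\,v_1^\top Uv_2}{2\chi^2}\Big\}.
\]
The objective is concave in $v_1$ and convex in $v_2$, and its optimality conditions are
Eqn.~\eqref{eq:gamma} with $z=[w,\theta]$. As written, $\phi(\cdot,\theta)$ is a maximum of affine
functions, with the optimal $v_1$ as a subgradient. After exchanging the maximum and the minimum,
$\phi(w,\cdot)$ is a minimum of affine functions, with the optimal $-v_2$ as a supergradient. Since
$\Gamma$ is continuous, these are gradients. So $\Gamma$ is the saddle operator of $\phi$, and in
particular it is monotone.

\textit{Few Coordinates Saturate:} By Lemma~\ref{lem:flat} and the choice of $\gamma$,
\begin{equation}\label{eq:rip}
|x^\top(\gamma Q)y|\le\tfrac1{16}\sqrt{sM}\,\|x\|_2\|y\|_2\qquad\text{for all $s$-sparse }x,y.
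\end{equation}
Let $\|z\|_1\le3$, $v=\Gamma(z)$, $y=J^{-1}v$ and $T(z)=\{j:|v_j|=1\}$. By Eqn.~\eqref{eq:gamma},
$z-y$ is supported on $T(z)$ and $\ip v{z-y}=\|z-y\|_1$. Also $\ip vy=\ip{Jy}y=M\|y\|_2^2$.
Therefore
\[
\|z-y\|_1+M\|y\|_2^2=\ip vz\le3,
\]
so $\|y\|_1\le6$ and $\|y\|_2\le\sqrt{3/M}$. Sort the coordinates of $y$ by decreasing magnitude and
split $y$ into consecutive blocks $y^1,y^2,\dots$ of $M$ coordinates, the last possibly shorter.
Since $\|y^{i+1}\|_2\le\|y^i\|_1/\sqrt M$, we get
$\sum_i\|y^i\|_2\le\|y\|_2+\|y\|_1/\sqrt M\le8/\sqrt M$.

Suppose that $s=|T(z)|\ge M$, and let $\bar v$ be $v$ with its coordinates outside $T(z)$ set to
zero. By Eqn.~\eqref{eq:rip},
\[
s=\ip{\bar v}{Jy}\le M\|y\|_1+\tfrac1{16}\sqrt{sM}\cdot\sqrt s\cdot\frac8{\sqrt M}\le6M+\frac s2 .
\]
Hence $|T(z)|\le12M$ in all cases.

\textit{Lipschitz Bound:} Let $z'$ be a second point with $\|z'\|_1\le3$, and define $v',y'$ in the
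same way. Put $h=z-z'$ and $e=(z-y)-(z'-y')$, so that $v-v'=J(h-e)$. The vector $e$ is supported on
$T=T(z)\cup T(z')$, and $|T|\le24M$. By Eqn.~\eqref{eq:rip}, every entry of $J$ is at most $M$ in
absolute value. Moreover, every row or column of $J$, restricted to $T$, has Euclidean norm at most
$M+\frac{\sqrt{24}}{16}M\le\frac43M$. The normal cone is monotone, so $\ip{v-v'}e\ge0$. This gives
\[
M\|e\|_2^2=\ip{Je}e\le\ip{Jh}e\le\tfrac43M\|h\|_1\|e\|_2 .
\]
Thus $\|e\|_2\le\frac43\|h\|_1$, and
$\|v-v'\|_\infty\le M\|h\|_1+\frac43M\|e\|_2\le3M\|h\|_1$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
It suffices to obtain each of the three terms separately, and then use the operator for the largest
one. Lemma~\ref{lem:twopoint} gives the first two. We may assume that $\priv_d>0$.

\textit{The Instance:} Let $\kappa\in[1,d]$ attain the maximum in $\priv_d$, and let
$r\in[1/\kappa,1]$ attain the maximum in $\psi(\kappa)$. Let $k$ be the largest even integer not
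exceeding $\max\{\kappa,2\}$, and let $M=\max\{1,\lfloor\frac1{2r}\rfloor\}$. Then
\[
\kappa/2\le k\le\min\{2\kappa,d\},\qquad \frac1{4r}\le M\le\min\Big\{\frac1r,\ k\Big\}.
\]
Build $\Gamma$ from $k$ and $M$, and set
\[
\tau=\frac\chi{4k},\qquad
a=\min\Big\{\frac{\tau\,\omega(r)}4,\ \frac{L\sqrt k}{24n\epsilon}\Big\},\qquad
A=\frac a\tau,\qquad \rho=\frac{2a}L .
\]
Since $\chi\le2k$ and $\omega\le2L$, we have $\tau\le\frac12$, $A\le\omega(r)/4\le L/2$ and
$\rho\le\frac12$. Since $\chi\ge\gamma$, we have $\tau\ge c/\sqrt{r\kappa\log d}$, and so
$a\ge c\,\priv_d/\sqrt{\log d}$.

Let $g(z;x)=A\,\Gamma(z)-\frac L2x$ for $x\in\{0\}\cup\{\pm1\}^k$. It acts on $k$ of the $d$
coordinates, half of them from each player when $d$ is even. It ignores the other coordinates and
vanishes on them, so we drop them from the notation. By Lemma~\ref{lem:gamma}, $g$ is an
$L$-bounded saddle operator. At two points of $3\ball$ at distance $t$, its values differ by at
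most
\[
A\min\{3Mt,2\}\le\omega(r)\min\{t/r,1\}\le\omega(t).
\]
So $g$ is an $(L,\omega)$-operator on $3\ball$. Under $\cD_\mu$, the population operator is
$G(z)=A(\Gamma(z)-\tau\mu)$.

\textit{The Gap Controls the Distance:} Let $O=\chi J^{-1}$, which is orthogonal, and let
$z_\mu=\tau J^{-1}\mu=O\mu/(4k)$. Given $z$, put $\sigma=\sign(z-z_\mu)$ and
$u=\tau J^{-1}(\mu+\sigma/24)$. Then $\|u\|_1\le\sqrt k\,\|u\|_2\le2\tau k/\chi=\frac12$, so
$u\in\cZ$. Also $\|Ju\|_\infty\le2\tau\le1$, so $G(u)=a\sigma/24$. Finally,
$\tau\,\sigma^\top J^{-1}\sigma=\tau Mk/\chi^2\le\frac14$. Hence
\begin{equation}\label{eq:gapdist}
\vigap(z)\ge\ip{G(u)}{z-u}\ge\frac a{24}\Big(\|z-z_\mu\|_1-\frac1{96}\Big).
\end{equation}

\textit{Privacy Forces a Large Distance:} Let $\mu$ be uniform on $[-1,1]^k$, let $S\sim\cD_\mu^n$,
and let $z=\cA(S)$. Each coordinate $X$ of $O\mu$ has $\E X^2=\frac13$ and $\E X^4\le\frac13$. By
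H\"older's inequality, $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\frac13$. Thus
$\E\|z_\mu\|_1\ge\frac1{12}$.

The unit vector $v=O^\top\sign(z)/\sqrt k$ is private. Our parameters satisfy
$\rho n\epsilon\le\sqrt k/12$ and $2\rho n\delta\le\frac1{12}$, so Lemma~\ref{lem:fp} gives
\[
\E\ip{\sign(z)}{z_\mu}=\frac{\E\ip v\mu}{4\sqrt k}\le\frac1{24}.
\]
By considering the coordinates where $z$ and $z_\mu$ have different signs, we obtain
\[
\E\|z-z_\mu\|_1\ge\tfrac12\,\E\big[\|z_\mu\|_1-\ip{\sign(z)}{z_\mu}\big]\ge\frac1{48}.
\]
By Eqn.~\eqref{eq:gapdist}, the expected gap averaged over $\mu$ is at least $a/2304$. Hence the
same holds for some $\mu$. \qed

\section{Missing Results from Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:rad}}
We start with a one-sided version of Maurey's lemma. Its proof uses the resampling step by which
stability implies generalization \cite{BE02}.

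\begin{lemma}\label{lem:dom}
Let $\cU$ be the convex hull of a finite set $\mathcal V$ of diameter at most $D$, and let $G$ be an
$(L,\omega)$-operator on $\cU$. Let $\cY$ be the set of averages of $M$ points of $\mathcal V$,
with repetition allowed. If $u,u+h\in\cU$, then
\[
\ip{G(u)}h\le\max_{y\in\cY}\ip{G(y)}h+D\,\omega(D/M).
\]
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_M\in\mathcal V$ be i.i.d.\ with mean $u+h$, and let $Y$ be their average. By
monotonicity,
\[
0\le\E\ip{G(Y)-G(u)}{Y-u}=\E\ip{G(Y)}{Y-\E Y}+\E\ip{G(Y)}h-\ip{G(u)}h .
\]
Let $Y'$ be $Y$ with $X_1$ resampled. By symmetry, and since $Y'$ is independent of $X_1$,
\[
\E\ip{G(Y)}{Y-\E Y}=\E\ip{G(Y)-G(Y')}{X_1-\E X_1}\le D\,\omega(D/M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rad}]
Define $V_j(u)=\ip{G(u)-G(z)}{e_j-z}$ and $h(b)=\sum_jb_j(e_j-z)$, so that
$\ip{V(u)}b=\ip{G(u)-G(z)}{h(b)}$. For a set $F\subset\R^N$, let
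$\mathrm{Rad}(F)=\E\sup_{v\in F}\sum_{j\in\cJ}\sigma_jz_jv_j$. Since $\E\ip{G(z)}{h_\sigma}=0$, we
must bound $\mathrm{Rad}(V(\frac14z+\frac34\Delta))$. The functional $\mathrm{Rad}$ is additive
under Minkowski sums and is unchanged by taking convex hulls. For finite $F$, the sub-Gaussian
maximal inequality gives
\begin{equation}\label{eq:massart}
\mathrm{Rad}(F)\le\Big(2\log|F|\cdot\frac1K\max_{v\in F}\sum_jz_jv_j^2\Big)^{1/2}.
\end{equation}

\textit{Nested Domains:} Let $\ell=\lfloor\log_2K\rfloor$ and $t=\frac1{8(\ell+1)}$. For
$0\le i\le\ell+1$, define in the two cases of Assumption~\ref{asm}
\begin{align*}
\text{(A)}\quad&\cU_i=2it\,z+(1-2it)\Delta,&&\cC=\{b:|b_j|\le z_j\ \forall j\};\\
\text{(B)}\quad&\cU_i=\Delta+(\ell+1-i)\,t\,(\Delta-\Delta),&&\cC=\{b:\|b\|_1\le1\}.
\end{align*}
For $b\in\cC$ we have $z+h(b)/2\in\Delta$ in case (A), and $h(b)\in\Delta-\Delta$ in case (B). In
both cases, therefore,
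\[
\cU_{i+1}+t\,h(\cC)\subseteq\cU_i\qquad\text{and}\qquad
\tfrac14z+\tfrac34\Delta\subseteq\cU_{\ell+1}.
\]
Each $\cU_i$ lies in the domain of $G$, contains $z$, has diameter at most $6$, and has at most
$N^3$ vertices. In particular, $\|V(u)\|_\infty\le2\omega(6)\le12\,\omega(1)$ on these sets. For
$i\le\ell$, let $\cY_i$ be the set of averages of $2^i$ vertices of $\cU_i$, so that
$\log|\cY_i|\le3\cdot2^i\log N$. Let $\cY_{\ell+1}=\cU_{\ell+1}$.

\textit{One Level:} Fix $i\le\ell$ and $u\in\cY_{i+1}$, and put $\rho_i=36\,\omega(2^{-i})/t$.
Lemma~\ref{lem:dom}, applied on $\cU_i$ with the directions $t\,h(b)$, gives
\[
\max_{b\in\cC}\ \min_{v\in\mathrm{conv}V(\cY_i)}\ip{V(u)-v}b\le\rho_i .
\]
By the minimax theorem, we can write $V(u)=v+e$ with $v\in\mathrm{conv}V(\cY_i)$ and
$\max_{b\in\cC}\ip eb\le\rho_i$. Choose one such $e$ for each $u$, and call the resulting set $E_i$.
Then
\begin{equation}\label{eq:level}
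\mathrm{Rad}(V(\cY_{i+1}))\le\mathrm{Rad}(V(\cY_i))+\mathrm{Rad}(E_i).
\end{equation}
In case (A), each $e\in E_i$ has $\sum_jz_j|e_j|\le\rho_i$ and $\|e\|_\infty\le24\,\omega(1)$. Also,
since $2^i\le K$, Fact~\ref{fact:psi} gives
$\frac{2^i}K\omega(1)\omega(2^{-i})\le\omega(1)\omega(1/K)=\psi(K)^2$. In case (B), each $e\in E_i$
has $\|e\|_\infty\le\rho_i$, and $\frac{2^i}K\omega(2^{-i})^2\le\psi(K)^2$ by
Eqn.~\eqref{eq:psi}. In both cases,
\[
\frac{2^i}K\sum_jz_je_j^2\le\big(36\,\psi(K)/t\big)^2 .
\]

\textit{Summing the Levels:} For $i<\ell$ we have $|E_i|\le|\cY_{i+1}|$, so
Eqn.~\eqref{eq:massart} gives $\mathrm{Rad}(E_i)\le C\sqrt{\log N}\,\psi(K)/t$. At the last level,
\[
\mathrm{Rad}(E_\ell)\le\sup_{e\in E_\ell}\sum_jz_j|e_j|\le\rho_\ell\le72\,\omega(1/K)/t
\le72\,\psi(K)/t .
\]
Finally, $\mathrm{Rad}(V(\cY_0))\le C\omega(1)\sqrt{\log(N)/K}\le C\sqrt{\log N}\,\psi(K)$. Summing
Eqn.~\eqref{eq:level} over $0\le i\le\ell$ completes the proof.
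\end{proof}

\subsection{Proof of Lemma \ref{lem:sparse}}
We first record two properties of tilted equilibria. The second is an entropic version of the
stability lemma of \cite{BGM24}.

\begin{lemma}\label{lem:stab}
Let $z$ and $z'$ satisfy Eqn.~\eqref{eq:tilt} for monotone operators $G$ and $G'$ and the same tilt
$\xi$. Then
\begin{align}
\ip{G(z)-\lambda\xi}{z-u}&\le\lambda\log N\qquad\forall u\in\Delta,\label{eq:approx}\\
\|z-z'\|_1\le2\big\|\sqrt z-\sqrt{z'}\big\|_2&\le\|G(z)-G'(z)\|_\infty/\lambda.\label{eq:hell}
\end{align}
\end{lemma}
\begin{proof}
All coordinates of $G(z)-\lambda\xi+\lambda\log z$ are equal. So the left side of
Eqn.~\eqref{eq:approx} equals $\lambda\ip{-\log z}{z-u}\le\lambda\ip{-\log z}z\le\lambda\log N$.

Let $H=\|\sqrt z-\sqrt{z'}\|_2$. The Cauchy--Schwarz inequality gives $\|z-z'\|_1\le2H$. By the
inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ and the monotonicity of $G'$,
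\begin{align*}
4\lambda H^2\le\lambda\ip{\log z-\log z'}{z-z'}&=\ip{G'(z')-G(z)}{z-z'}\\
&\le\ip{G'(z)-G(z)}{z-z'}\le2H\|G(z)-G'(z)\|_\infty .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Let $\zeta\sim\mathcal N(0,b^2\mathbb I)$ be independent of $\xi$, where $b>0$ is chosen below. Put
$z=z(G,\xi)$, $z'=z(G,\xi+\zeta)$ and $\sigma=\sign(\zeta)$. Note that $\sigma$ is uniform and
independent of $\xi$. Let $y=z+h_\sigma/4$ and $u=(y+z')/2$. Since $z+h_\sigma/2\in\Delta$, we have
$y\in\Delta$ and $u\in\frac14z+\frac34\Delta$. Write $\tilde G=G-\lambda\xi$, which is monotone.
Then
\begin{align*}
\lambda\ip\zeta{y-z'}
&\overset{(i)}\le\lambda\log N+\ip{\tilde G(z')}{y-z'}
\overset{(ii)}\le\lambda\log N+2\ip{\tilde G(u)}{y-u}\\
&=\lambda\log N+\tfrac12\ip{\tilde G(u)}{h_\sigma}+2\ip{\tilde G(u)}{z-u}
\overset{(iii)}\le3\lambda\log N+\tfrac12\ip{\tilde G(u)}{h_\sigma}.
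\end{align*}
Step $(i)$ is Eqn.~\eqref{eq:approx} for $z'$. Step $(ii)$ uses monotonicity and
$y-z'=2(u-z')=2(y-u)$. Step $(iii)$ uses monotonicity and Eqn.~\eqref{eq:approx} for $z$. Since
$\E\ip\xi{h_\sigma}=0$ and $\lambda\ge\mathsf r_K$, Lemma~\ref{lem:rad} gives
\[
\E\ip\zeta{y-z'}\le3\log N+\tfrac12\le4\log N .
\]

We now estimate the two terms on the left. As $z_j\le\frac12$ on $\cJ$,
\[
\E\ip\zeta y=\frac b4\sqrt{\frac2\pi}\ \E\sum_{j\in\cJ}z_j(1-z_j)\ge\frac b{11}\,\E\,\light_K(z).
\]
The point $z'\in\Delta$ is a function of $\xi+\zeta$, and
$\E[\zeta\mid\xi+\zeta]=\frac{b^2}{s^2+b^2}(\xi+\zeta)$. Hence
\[
\E\ip\zeta{z'}\le\frac{b^2}{s^2+b^2}\,\E\max_j(\xi_j+\zeta_j)\le\frac{b^2}s\sqrt{2\log N}.
\]
Together these give $\E\,\light_K(z)\le11\big(\frac bs\sqrt{2\log N}+\frac{4\log N}b\big)$.
Optimizing over $b$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
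\textit{Parameters:} Set
\[
\eta=\frac1{6\Lambda},\qquad I=32\Lambda,\qquad B=120\Lambda^2,\qquad
m=\Big\lfloor\frac n{IB}\Big\rfloor,\qquad s=\Big(\frac{848}\eta\Big)^2(\log N)^{3/2}.
\]
If $m=0$, any fixed output satisfies the theorem, because every residual is at most $2L$. So assume
that $m\ge1$. There are two cases.
\begin{enumerate}
\item If $\psi(N)\ge L\sqrt N/(n\epsilon)$, then $\priv_N=L\sqrt N/(n\epsilon)$. Set $K=16N/\eta$
and $\lambda_0=0$.
\item Otherwise, let $k$ be the smallest number in $[1,N]$ with $\psi(k)\le L\sqrt k/(n\epsilon)$.
By continuity, either $k=1$ or equality holds, so $L\sqrt k/(n\epsilon)\le\rate_N$. Set $K=2k$ and
$\lambda_0=\mathsf r_K$.
\end{enumerate}
Let $\vartheta=L\sqrt{2\log(2N)/m}$, and set
\[
\lambda=\max\Big\{\lambda_0,\ \frac{16B\vartheta}\eta,\
\frac{80L\sqrt{K\Lambda\log(2/\delta)}}{\eta m\epsilon}\Big\},\qquad
\varsigma=\frac{2L\sqrt{\log(2/\delta)}}{\lambda m\epsilon},\qquad \tau=5\varsigma\sqrt\Lambda .
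\]
In both cases, $\lambda=O(\Lambda^5\sqrt{\log(1/\delta)}\,\rate_N)$ and $4\tau\sqrt K\le\eta/2$.

\textit{Privacy Bound:} Each record belongs to at most one batch. Given the earlier releases and
the tilt, changing it changes $G^i$ by at most $2L/m$ at every point. By Eqn.~\eqref{eq:hell},
$\sqrt{z^i}$ has $\ell_2$ sensitivity at most $L/(\lambda m)$. The standard deviation $\varsigma$
exceeds this sensitivity times $\sqrt{2\log(1.25/\delta)}/\epsilon$, so the Gaussian release $q^i$
is $(\epsilon,\delta)$-DP \cite[Appendix~A]{DR14}. The rest of the algorithm depends on the record
only through $q^i$.

\textit{Analysis of One Trial:} Condition on the past and let $G(u)=G_\cD(p+2^{-t}u)$. Since
$p+2^{-t}\Delta\subseteq\Delta$, this is an $(L,\omega)$-operator on $\Delta$ that satisfies
Assumption~\ref{asm}. For each fixed $u$, Hoeffding's lemma and the maximal inequality give
$\E\|G^i(u)-G(u)\|_\infty\le\vartheta$. Define
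\[
z^\circ=z(G,\xi),\qquad \underline z=\min_iz^i,\qquad \bar z=\E[z^1\mid\xi].
\]
Call the trial \emph{quiet} if $\|\xi\|_\infty\le5s\sqrt\Lambda$ and every coordinate of the added
noise is at most $\tau$ in absolute value. This fails with probability at most
$2(B+1)Ne^{-12\Lambda}\le\frac14$. In a quiet trial,
\begin{equation}\label{eq:sandwich}
\underline z_j-4\tau\sqrt{\underline z_j}\le\big(\sqrt{\underline z_j}-2\tau\big)_+^2\le a_j\le\underline z_j .
\end{equation}
We establish three properties.

\paragraph{Property 1: The trial commits with probability at least $1/2$.}
We have $\E\,\light_K(z^\circ)\le\eta/16$. This follows from $N/K=\eta/16$ in case 1, and from
Lemma~\ref{lem:sparse} in case 2. The point $z^\circ$ is independent of the batches, so
Eqn.~\eqref{eq:hell} gives $\E\sum_i\|z^i-z^\circ\|_1\le B\vartheta/\lambda\le\eta/16$. By Markov's
inequality, $\light_K(z^\circ)+\sum_i\|z^i-z^\circ\|_1\le\eta/2$ with probability at least
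$\frac34$. Suppose that this holds and the trial is quiet. Summing Eqn.~\eqref{eq:sandwich} over the
at most $K$ coordinates with $z^\circ_j>1/K$ gives
\[
\|a\|_1\ge1-\light_K(z^\circ)-\sum_i\|z^i-z^\circ\|_1-4\tau\sqrt K\ge1-\eta .
\]

\paragraph{Property 2: The commitment is dominated by $\bar z$.}
Given $\xi$, the vectors $z^i$ are i.i.d.\ and nonnegative with mean $\bar z$. By Markov's
inequality and independence, $\underline z\le(1+\eta)\bar z$ except with probability
$N(1+\eta)^{-B}\le Ne^{-10\Lambda}$. If this inequality holds in a quiet trial that commits, then
\begin{equation}\label{eq:dominate}
\frac a{\|a\|_1}\le\frac{1+\eta}{1-\eta}\,\bar z\le(1+3\eta)\,\bar z .
\end{equation}

\paragraph{Property 3: The point $\bar z$ has small population gap.}
Fix $u\in\Delta$. By the monotonicity of $G^1$ and Eqn.~\eqref{eq:approx},
\begin{align*}
\ip{G(u)}{z^1-u}&\le\ip{G^1(z^1)}{z^1-u}+2\|G(u)-G^1(u)\|_\infty\\
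&\le\lambda\log N+2\lambda\|\xi\|_\infty+2\|G(u)-G^1(u)\|_\infty .
\end{align*}
Take expectations given $\xi$ and use $2\vartheta\le\lambda$. Whenever
$\|\xi\|_\infty\le5s\sqrt\Lambda$, we obtain
\begin{equation}\label{eq:minty}
\ip{G(u)}{\bar z-u}\le\alpha:=\lambda\big(\log N+10s\sqrt\Lambda+1\big)\qquad
\text{for all }u\in\Delta .
\end{equation}
Note that $\alpha=O(\Lambda^4\lambda)$.

\medskip
\textit{Utility Bound:} There are three bad events: some trial is not quiet, some trial violates
$\underline z\le(1+\eta)\bar z$, or fewer than $\Lambda$ trials commit. Their probabilities are at
most $2I(B+1)Ne^{-12\Lambda}$, $INe^{-10\Lambda}$ and
$\Pr[\mathrm{Bin}(I,\frac12)<\Lambda]\le e^{-14\Lambda}$, respectively. Each is at most
$2^{-\Lambda}$, so their sum is at most $2/n$. Assume that none of them occurs.

Let $p_t$ be the value of $p$ after $t$ commitments. For $0\le t<\Lambda$, let $\hat a_t=a/\|a\|_1$
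and $\bar z_t$ be the vectors of the trial that moves from $p_t$ to $p_{t+1}$. Since $G_\cD$ is
continuous, problem \eqref{eq:svi} restricted to $p_\Lambda+2^{-\Lambda}\Delta$ has a solution $y$.
The output lies in the same simplex, and hence within distance $2^{1-\Lambda}$ of $y$. Write
$y=p_t+2^{-t}y_t$. Then $y_t=\frac12(\hat a_t+y_{t+1})\in\Delta$. Define
\[
v=G_\cD(y)-\big(\min_jG_\cD(y)_j\big)\mathbf 1\ \ge0,\qquad R_t=\ip v{y_t}.
\]
Then $R_0=\res(y)$, and $R_\Lambda=0$ by the choice of $y$. Eqn.~\eqref{eq:minty} holds for all $u$
simultaneously, so we may apply it at $u=y_t$. This gives $\ip v{\bar z_t}\le R_t+\alpha$. As
$v\ge0$, Eqn.~\eqref{eq:dominate} now yields
\[
2R_t=\ip v{\hat a_t}+R_{t+1}\le(1+3\eta)(R_t+\alpha)+R_{t+1}.
\]
Thus $(1-\frac1{2\Lambda})R_t\le R_{t+1}+2\alpha$. Since $(1-\frac1{2\Lambda})^\Lambda\ge\frac12$, we
conclude that
\[
\res(y)=R_0\le4\Lambda\alpha=O\big(\Lambda^{10}\sqrt{\log(1/\delta)}\,\rate_N\big).
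\]
Finally, both gaps are at most the residual, are $2L$-Lipschitz, and never exceed $2L$. Passing from
$y$ to the output and accounting for the bad events therefore adds $O(L/n)$ to the expected gap.
\qed

\end{document}
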